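# Asymptotically Optimal Anomaly Localization in Polynomial Time: Well-Conditioned Gaussian Fields on Bounded-Degree Planar Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator must identify which of a fixed number of events has occurred in a power grid, with error probability at most $\beta$, by measuring as few buses as possible. The known optimality theorem for this problem treats two events and assumes that all sampling orders gather information at the same rate. This paper replaces that assumption with conditions on the model parameters. The bus angles form well-conditioned Gauss–Markov fields of bounded degree with bounded mean shifts, and the divergence between two events is proportional to the number of buses on which they differ. The target $\beta$ is at least twice the error of full observation.

On planar and other minor-free grids, we give a polynomial-time strategy that is asymptotically optimal under every event as $\beta\to0$, and we determine the optimal delay to first order by an explicit linear program. On grids with lines of bounded length, the relative excess delay is at most a negative power of $\log\log(1/\beta)$. Only the exponent can be improved, unless the randomized exponential time hypothesis fails. On general graphs of degree three, asymptotic optimality in polynomial time is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Earlier selection rules can lose a factor of order $\log d$ on forests of degree $d$.

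## 1 Introduction

A fault in a power grid can spread unless it is located promptly, and polling every bus of a large grid is expensive. It is therefore natural to choose the buses sequentially. This choice is difficult because the measurements are correlated: the value of a bus depends on which buses have been measured and on what they reported.

The literature on sequential selection falls into two classes. In the first, an experiment can be repeated and returns a fresh observation each time. Chernoff's rule [3] and its extensions [4], [5] are asymptotically optimal in that setting, and the recent study [6] allows correlation within each fresh observation.

In the second class, the data are a single realization of a random field, and each coordinate is read at most once. Heydari and Tajer [1] formulate anomaly localization in this way. Their Theorem 2 asserts the asymptotic optimality of a look-ahead rule for two events, one of which has independent measurements, when one bus is read at a time. Its proof assumes that the normalized log-likelihood ratio converges to the same constant along every sequence of buses. In that case all selection rules have the same first-order delay. Their extension to several events and several buses per step has no proved guarantee. The closest later work, by Tajer, Heydari and Poor [2], treats two general Markov networks and also postulates limiting information rates. Its rule searches over all sets of unread nodes, with a reduction to neighborhoods for acyclic graphs. For other objectives, efficient selection algorithms are known on chains [7] and, for non-adaptive Gaussian prediction, on graphs of bounded treewidth [8].

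This paper asks when an asymptotically optimal strategy can be computed efficiently. We work under assumptions (A1)–(A3) of Section 2: bounded degree, uniform conditioning with bounded mean shifts, and separation of the events. The number of events is fixed, and $\beta$ is at least twice the error of full observation. No stationarity or limiting rate is assumed. There are three results.

1. On minor-free grids, and on grids with lines of bounded length, one polynomial-time strategy is asymptotically optimal under all events simultaneously. It may read $\ell=o(\log(1/\beta))$ buses per step. A linear program gives the optimal delay to first order (Theorem 1 and Corollary 1).
2. Without their convergence assumptions, the rules of [1] and [2] can be slower than optimal by a factor $(\log d)/12$ on forests of large degree $d$ (Theorem 2).
3. Under standard complexity assumptions, the restriction on the graph cannot be dropped, and our convergence rate for lines of bounded length is optimal up to its exponent (Theorem 3).

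The main step shows that an arbitrary adaptive rule on the correlated field can be imitated by independent rules on small clusters. The loss is a small multiple of the number of buses *read*, however large the grid is.

Several tools are borrowed. Approximation by partitioning goes back to Baker [9], and we use the partitions of [10], [11]. Linear programs that couple independent processes through constraints in expectation appear in [12], [13]. Our coupling adapts Talagrand's proof of the Gaussian transport inequality [14] to a data-dependent order (see [15] for its causal form). Decay of correlations follows the method of [16], and the use of a pilot sample follows [17].

Sections 2 and 3 give the model and the problem. Section 4 presents the strategy and the main theorem, and Section 5 examines its gains and limits. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Background on Markov Random Fields

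Let $\mathcal G=(\mathcal B,\mathcal E)$ be a graph on $N$ buses. The law $\mathcal N(\mu,J^{-1})$ is a Gauss–Markov random field (GMRF) on $\mathcal G$ if $J[u,v]=0$ for all distinct non-adjacent $u,v$. We call it *$\kappa$-regular* if the spectrum of $J$ lies in $[1/\kappa,\kappa]$. Marginal and conditional laws of a $\kappa$-regular field are $\kappa$-regular. Conditional laws are also GMRFs on the subgraph of the remaining buses.

**Definition 1 (Partitionable class).** A class of graphs is *partitionable*, with nonincreasing size function $b(\cdot)$, if a randomized polynomial-time algorithm does the following. Given a graph of the class and $\xi\in(0,1)$, it partitions the buses into parts of size at most $b(\xi)$, and each edge joins two different parts with probability at most $\xi$.

We use two examples.

- *Minor-free grids.* Graphs that exclude a fixed minor, such as planar graphs, admit efficiently sampled partitions with cut probability at most $\xi$ in which any two buses of a part are at graph distance $O(1/\xi)$ [10], [11]. For degree at most $d$, this gives $b(\xi)=d^{O(1/\xi)}$.
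- *Geometric grids.* Here the buses have given distinct positions in $\mathbb Z^2$ and the lines have bounded length. Lines may cross. A randomly shifted tiling by squares of side $O(1/\xi)$ gives $b(\xi)=O(\xi^{-2})$.

### 2.2 Statistical Model of Bus Measurements

There are $M+1\ge2$ events $\mathsf H_0,\dots,\mathsf H_M$, with positive prior probabilities $\pi_k$. Under $\mathsf H_k$, the vector $\theta$ of phasor angles is a known GMRF $\mathcal N(\mu_k,\Sigma_k)$ on $\mathcal G$, with precision matrix $J_k=\Sigma_k^{-1}$. For constants $d,\kappa\ge2$, we assume:

**(A1)** Every bus has at most $d$ neighbors.

**(A2)** All the fields are $\kappa$-regular, and $\|\mu_k-\mu_j\|_\infty\le\kappa$ for all $j,k$.

The spectral bound covers weighted Laplacians with bounded weights plus a bounded, uniformly positive diagonal. It excludes the Laplacian of a growing grid grounded at a single bus.

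Write $f_k(x_S)$ for the marginal density on $S\subseteq\mathcal B$, and define

$$\Lambda_{kj}(S;x)=\log\frac{f_k(x_S)}{f_j(x_S)},\qquad \Lambda_{kj}(S)=\Lambda_{kj}(S;\theta),\qquad \Psi_k(S,x)=|S|+\|x_S-\mu_{k,S}\|^2 .$$

### 2.3 Anomalous Events

For $j\ne k$, let $A_{kj}$ be the set of buses on which the polynomial $\Lambda_{kj}(\mathcal B;\cdot)$ depends. Let $D_{kj}=\mathbb E_k\Lambda_{kj}(\mathcal B)$ be the Kullback–Leibler (KL) divergence. For a constant $\gamma>0$, we assume:

**(A3)** $D_{kj}\ge\gamma|A_{kj}|>0$ for all $j\neq k$.

This holds when $D_{kj}\ge\gamma N$, which is the regime considered in [1]. It also allows anomalies that affect a vanishing fraction of the grid.

Throughout, $c$ and $C$ denote positive constants that depend only on $d,\kappa,\gamma,M,\pi$ and may change from line to line. The constants $c_i,C_0,\varepsilon_0,\beta_0$ depend on the same parameters and are fixed. By (A2),

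$$|\Lambda_{kj}(S;x)|+\|\nabla\Lambda_{kj}(S;x)\|^2+\|x_S-\mu_{j,S}\|^2\le C\,\Psi_k(S,x).\tag{1}$$

## 3 Quickest Localization of Anomalies

A *strategy* reads at most $\ell$ new buses at each time step, stops at a time $\tau$, and declares an event $\delta$. It may use past readings and independent randomness. Its error probability is $\mathsf P_e=\sum_k\pi_k\mathbb P_k(\delta\ne k)$. Define

$$L=\log(1/\beta),\qquad T_k=\inf\{\mathbb E_k\tau:\ \mathsf P_e\le\beta\}.$$

The infimum is taken separately for each $k$, over strategies of unlimited computational power. A strategy that approaches all the $T_k$ therefore also approaches the minimum of $\sum_k\pi_k\mathbb E_k\tau$, which is the objective in [1].

Let $\beta_*$ be the error of the maximum a posteriori (MAP) decision based on all $N$ buses. The problem is feasible exactly when $\beta\ge\beta_*$. We assume $2\beta_*\le\beta\le\beta_0$, where $\beta_0$ is sufficiently small. Limits as $\beta\to0$ are taken along models that satisfy this condition.

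A *sampling rule* adaptively reads distinct buses $v_1,v_2,\dots$ and stops with a set $S$. Every strategy gives a sampling rule when the buses within each step are ordered. We record three standard facts.

First, the selection probabilities cancel in likelihood ratios. Given the readings, the unread angles have their usual Gaussian conditional law, and

$$\mathbb P_j(\Lambda_{kj}(S)\ge x)\le e^{-x}.\tag{2}$$

Second, let $m_t$ and $\sigma_t^2$ be the conditional mean and variance of $\theta_{v_t}$ under $\mathsf H_k$, given the earlier readings. Under $\mathsf H_k$, the *innovation* $Z_t=(\theta_{v_t}-m_t)/\sigma_t$ is standard normal and independent of the past. Let $\Gamma_S$ be the lower triangular Cholesky factor of $\Sigma_k$ restricted to $S$, in the order of reading. Then $\|\Gamma_S\|^2\le\kappa$, and with Wald's identity we have

$$\theta_S=\mu_{k,S}+\Gamma_SZ,\qquad \mathbb E_k\Psi_k(S,\theta)\le(1+\kappa)\,\mathbb E_k|S|.\tag{3}$$

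Third, if $\mathsf P_e\le\beta$, data processing for the event $\{\delta=k\}$ gives

$$\mathbb E_k\Lambda_{kj}(S)\ge(1-\beta/\pi_k)\log(\pi_j/\beta)-\log2\ge L-C.\tag{4}$$

Together, (1), (3) and (4) imply $\ell T_k\ge cL$ and $N\ge cL$.

## 4 Optimal Decision Rules

The strategy prepares a sampling rule for each event, called its *plan*. It guesses the event from a small sample, runs the corresponding plan, and then verifies the guess. Section 4.1 constructs the plans, and Section 4.2 describes the other stages.

### 4.1 Bus Selection Rule

#### 4.1.1 Analysis

Fix an accuracy $\varepsilon\in(0,\varepsilon_0]$ and set

$$\eta=\varepsilon^4,\qquad r=\lceil\kappa^2\log(2\kappa/\eta)\rceil,\qquad \xi=\eta\, d^{-r-1},\qquad b=b(\xi).$$

Note that $\xi\ge\varepsilon^C$. Draw a partition with parameter $\xi$, and let $U$ consist of the buses whose ball of radius $r$ lies inside one part. The nonempty intersections of $U$ with the parts are the *clusters*. They have size at most $b$, and distinct clusters are at distance more than $r$. At most $d^{r+1}$ edges have an endpoint within distance $r-1$ of a given bus, so

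$$\mathbb P(v\notin U)\le\eta\quad\text{for every bus } v.\tag{5}$$

Divide the real line into $R=\lceil C\eta^{-2}\rceil$ intervals, called *cells*, of equal standard normal probability. If $Z$ is standard normal and $\tilde Z$ is redrawn from the normal law conditioned on the cell of $Z$, then

$$\mathbb E(Z-\tilde Z)^2\le\eta.\tag{6}$$

Indeed, the two unbounded cells contribute $O(R^{-1/2})$ by the Cauchy–Schwarz inequality. The others have total length at most $2\sqrt{2\log R}$ and contribute at most $8(\log R)/R$.

Fix an event $k$. A *history* of a cluster $K$ is a list $h=(v_1,y_1,\dots,v_i,y_i)$ of distinct buses of $K$, each followed by a cell. Each cluster has its own empty history. The *surrogate readings* of $h$ are

$$\tilde\theta_F=\mu_{k,F}+\Gamma_F\tilde Z,\qquad F=(v_1,\dots,v_i),$$

where the entries of $\tilde Z$ are independent standard normals conditioned on the cells $y_1,\dots,y_i$. For $v\in K\setminus F$, define

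$$g_{kj}(h,v)=\mathbb E\,D_{\rm KL}\big(f_k(\theta_v\mid\tilde\theta_F)\,\big\|\,f_j(\theta_v\mid\tilde\theta_F)\big).$$

The divergence is quadratic in $\tilde Z$, so $g_{kj}$ is explicit in the means and variances of the cells.

We introduce a variable $w(h,v)$ for the probability that a cluster reaches history $h$ and reads $v$ next. Put $\rho(h)=1$ for an empty history, and $\rho(h,v,y)=w(h,v)/R$ for the history that extends $h$ by $(v,y)$. The flow constraints are

$$w(h,v)\ge0,\qquad \sum_v w(h,v)\le\rho(h)\quad\text{for all } h.\tag{7}$$

With sums running over all clusters, define the linear program

$$V_k=\min\Big\{\sum_{h,v}w(h,v)\ :\ (7)\text{ holds},\ \ \sum_{h,v}w(h,v)\,g_{kj}(h,v)\ge(1-\varepsilon)L\ \ \forall j\ne k\Big\},\tag{8}$$

with $V_k=\infty$ if it is infeasible. It has at most $N(bR)^b$ variables.

The next lemma connects (8) to the correlated field. Run any sampling rule under $\mathsf H_k$, and label each bus it reads by the cell of its innovation. The innovation is computed from *all* earlier readings of the rule, including those in other clusters. These labels give every cluster a history. Generate the surrogate readings by redrawing each innovation once within its cell, and put

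$$W_j=\sum_K\Lambda_{kj}(S\cap K;\tilde\theta).$$

**Lemma 1.** *(a) Given the partition, the probabilities $w(h,v)$ of any sampling rule satisfy (7), and*

$$\sum w(h,v)=\mathbb E_k|S\cap U|,\qquad \sum w(h,v)g_{kj}(h,v)=\mathbb E_kW_j .$$

*(b) The bound*

$$\mathbb E_k|\Lambda_{kj}(S)-W_j|\le C\varepsilon^2\,\mathbb E_k|S|$$

*holds in each of two cases: (I) the rule is independent of the partition, and the expectation includes the partition; (II) the partition is fixed, and the rule reads only buses of $U$.*

*Proof.* See Appendix A. ∎

Case (I) bounds every competing strategy, and case (II) analyzes ours. Together they give the main result.

**Theorem 1.** *Assume (A1)–(A3), and let $\mathcal G$ belong to a partitionable class. Suppose that $0<\varepsilon\le\varepsilon_0$, $2\beta_*\le\beta\le\beta_0$, and*

$$L\ge b^2/\varepsilon^3+b\ell/\varepsilon.\tag{9}$$

*Then the strategy of Sections 4.1.2 and 4.2 has $\mathsf P_e\le\beta$ and*

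$$\mathbb E_k\tau\le(1+C\varepsilon)\,T_k\qquad\text{for all } k\in\{0,\dots,M\}.$$

*Its running time is polynomial in the size of the model and in $(b/\varepsilon)^b$. Moreover, with probability at least $1-C\varepsilon$ over the partition,*

$$|\ell\,T_k-V_k|\le C\varepsilon L\qquad\text{for all } k.$$

**Corollary 1.** *Assume (A1)–(A3) and $\beta\ge2\beta_*$.*

*(a) On grids that exclude a fixed minor, and for $\ell=o(L)$, a polynomial-time strategy has $\mathsf P_e\le\beta$ and $\max_k\mathbb E_k\tau/T_k\to1$ as $\beta\to0$, uniformly over the models.*

*(b) On geometric grids, and for $\ell\le\sqrt L$, a polynomial-time strategy has $\mathsf P_e\le\beta$ and $\max_k\mathbb E_k\tau/T_k\le1+(\log L)^{-c}$ for all sufficiently small $\beta$.*

*Proof.* See Appendix D for both statements. ∎

The program (8) does not involve $\ell$. Hence reading $\ell=o(L)$ buses at a time divides the optimal delay by $\ell$, to first order.

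#### 4.1.2 Implementation

Lemma 3 below supplies a constant $C_0$ such that $\ell T_k+1\le C_0L$ whenever $\ell\le L$. If $V_k>C_0L$, the plan for event $k$ reads nothing. Otherwise it runs the following algorithm with an optimal solution $w$ of (8).

**Algorithm 1: Plan for event $k$**

1. Start every cluster at its empty history.
2. On reaching history $h$, a cluster requests bus $v$ with probability $w(h,v)/\rho(h)$. With the remaining probability it retires.
3. At each time step, serve the requests of $\ell$ clusters, or of all remaining clusters if there are fewer.
4. Compute the innovations of the new readings under $\mathsf H_k$, in a fixed order. Append each bus and its cell to the history of its cluster, and apply step 2 to that cluster.
5. Repeat steps 3 and 4 until all clusters have retired.

Let $S_k$ be the set read by the plan and $\nu_k$ its number of time steps. A step with fewer than $\ell$ readings advances every remaining cluster, so there are at most $b$ such steps. Thus

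$$\ell\nu_k\le|S_k|+b\ell.\tag{10}$$

### 4.2 Stopping Time and Decision Rule

Set $a=L+\log(8M)$. The remaining stages use small informative sets of buses.

**Lemma 2.** *There are constants $c_1,c_2>0$ with the following properties.*

*(a) Let $P,P'$ be $\kappa$-regular GMRFs on a graph of degree at most $d$, with $D=D_{\rm KL}(P\|P')>0$, whose log-likelihood ratio depends on at most $n$ buses. For $0<u\le c_1D$, one can find in polynomial time a set $F$ of at most $(d+1)\lceil un/(c_1D)\rceil$ buses such that the log-likelihood ratio of every fixed $F'\supseteq F$ satisfies*

$$P(\Lambda(F')\le x)\le e^{x/2-u}\quad\text{for all }x.$$

*We say that $F$ has strength $u$.*

*(b) If $2\beta_*\le\beta\le\beta_0$, then $a\le(1-3c_2)D_{kj}$ for all $j\ne k$.*

*Proof.* See Appendix B. ∎

The complete strategy has a parameter $s\in[\sqrt L,\,c_1c_2L]$. In Theorem 1 we take $s=3\varepsilon L$.

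**Algorithm 2: Stopping and decision**

1. *Pilot.* For every ordered pair of events, read a set of strength $2\log L$. Let $k$ be the maximum likelihood event on the union of these sets.
2. *Plan.* Run the plan for $k$, for at most $\lfloor L^2/\ell\rfloor$ steps. Let $S$ be the set it reads.
3. *Verification.* For each $j\neq k$, let $D'_j$ be the divergence between the laws of $\theta_{\mathcal B\setminus S}$ given $\theta_S$ under $\mathsf H_k$ and $\mathsf H_j$. If $\Lambda_{kj}(S)<a$ and $D_j'\ge c_2D_{kj}$, read a set $F_j$ of strength $s$ for these conditional laws. Otherwise put $F_j=\emptyset$. If $\Lambda_{kj}(S\cup F_j)\ge a$ for all $j\ne k$, stop and declare $k$.
4. *Fallback.* For every ordered pair $(i,j)$, read a set of strength $a$ if $a\le c_1D_{ij}$, and read $A_{ij}$ otherwise. Declare the MAP event based on the union of these sets.

Stages 2 and 3 use the pilot only through the index $k$, and stage 4 uses only its own sets. If a requested bus has already been measured, its stored value is supplied.

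**Lemma 3.** *For arbitrary plans with at most $\ell$ readings per step, Algorithm 2 has $\mathsf P_e\le3\beta/4$ and*

$$\ell\,\mathbb E_k\tau\le(1+C/L)\,\ell\,\mathbb E_k\nu_k+C(s+\ell+p_kL),\qquad p_k=\mathbb P_k\Big(\min_{j\ne k}\Lambda_{kj}(S_k)<L-s\Big).$$

*Here $\nu_k$ and $S_k$ refer to the plan for $k$ run on its own, without truncation.*

*Proof.* See Appendix C. ∎

Empty plans give $\ell T_k\le C(L+\ell)$, which provides the constant $C_0$.

## 5 Case Studies: Gains and Limits

### 5.1 Gains over Look-Ahead Bus Selection

Consider a centered, unit-variance GMRF on a forest under $\mathsf H_0$, against $\mathcal N(0,I)$ under $\mathsf H_1$, with $\ell=1$ and equal priors. This is the binary setting of [1], where we read the coefficients $r_{ij}$ of its metrics as edge correlations. The rules of [1] and [2] rank a bus by the information per measurement of a set chosen in advance. They overlook the option of reading one bus and continuing only if its value is large.

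**Theorem 2.** *For every sufficiently large $d$, there are such models on forests of degree $d$, satisfying (A1)–(A3) and $\beta\ge2\beta_*$ with $\kappa=2$ and $\gamma=\gamma(d)$, for which the following holds. The binary selection rules of [1] and [2], with any stopping and decision rules that achieve $\mathsf P_e\le\beta$, have*

$$\liminf_{\beta\to0}\ \mathbb E_0\tau/T_0\ \ge\ (\log d)/12 .$$

*Proof.* See Appendix E. ∎

On the same models, Corollary 1(a) attains the ratio one.

### 5.2 Scalability and Complexity

In this subsection an *efficient strategy* is a probabilistic polynomial-time algorithm. It receives the model and $\beta$ as rational numbers, reads polynomially many bits of each measurement, and has $\mathsf P_e\le\beta$. We use the randomized form of the exponential time hypothesis (ETH) [22]: 3-SAT on $m$ variables has no bounded-error algorithm with running time $2^{o(m)}$.

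**Theorem 3.** *Let $M=\ell=1$, $d=3$, $\kappa=2$ and $\gamma=1/10$, with equal priors. Consider the models that satisfy (A1)–(A3) and $\beta\ge2\beta_*$. There are absolute constants $\varepsilon_1,C_1>0$ such that:*

*(a) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient strategy has $\mathbb E_0\tau\le(1+\varepsilon_1)T_0$ on all these models for all sufficiently small $\beta$.*

*(b) Unless the randomized ETH fails, no efficient strategy has $\mathbb E_0\tau\le(1+(\log L)^{-C_1})T_0$ for all sufficiently small $\beta$, even on the models whose grids are both planar and geometric.*

*Proof.* See Appendix F. ∎

## 6 Conclusion

Under (A1)–(A3) and $\beta\ge2\beta_*$, quickest localization on a partitionable grid is governed to first order by a linear program over small clusters. Its solution gives a polynomial-time strategy that is asymptotically optimal under every event. On geometric grids, the best relative excess delay attainable in polynomial time is $(\log L)^{-\Theta(1)}$, assuming the randomized ETH. The dependence of the running time on the accuracy is severe, and we make no claim of practical speed. Ill-conditioned fields and a growing number of events are not covered.

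## Appendix A: Proof of Lemma 1

Let $\tilde Z_t$ be the redrawn version of $Z_t$. Each pair $(Z_t,\tilde Z_t)$ is independent of the past, and both of its entries are standard normal.

**Part (a).** The cell of a new innovation is uniform and independent of the past. Hence history $h$ is reached with probability $\rho(h)$. This gives (7), and counting readings gives $\sum w=\mathbb E_k|S\cap U|$.

By the chain rule, $W_j$ is a sum of conditional log-likelihood ratios, one for each reading in $U$. Suppose bus $v$ is selected at history $h$. Given the past, including the earlier redraws, $\tilde\theta_v$ has the $f_k$-conditional law given the earlier surrogates of its cluster. Its term therefore has conditional mean equal to the divergence in the definition of $g_{kj}$. The rule does not see the redraws, so averaging over them gives $g_{kj}(h,v)$. Summing proves (a).

**Part (b).** We proceed in four steps.

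*Step 1: The densities nearly factor.* For $i\in\{k,j\}$, define

$$e_i(S,x)=\log f_i(x_S)-\sum_K\log f_i(x_{S\cap K}).$$

In the series $\Sigma_i=\kappa^{-1}\sum_{n\ge0}(I-J_i/\kappa)^n$, the terms with $n\le r$ vanish between different clusters. The remaining terms have total operator norm at most $\kappa(1-\kappa^{-2})^{r+1}\le\eta/2$.

Thus, for $S\subseteq U$, the covariance on $S$ and its block-diagonal part differ by at most $\eta$ in norm. Both have spectrum in $[1/\kappa,\kappa]$. Their inverses differ by at most $\kappa^2\eta$, and their log-determinants by at most $\kappa\eta|S|$. By (1),

$$|e_i(S,x)|\le C\eta\,\Psi_k(S,x)\qquad(S\subseteq U).\tag{11}$$

For general $S$, let $O=S\setminus U$. Let $\Omega$ be the precision matrix of $f_i(x_S)$, and put $u=\Omega(x_S-\mu_{i,S})$. Then

$$e_i(S,x)-e_i(S\cap U,x)=\log f_i(x_O\mid x_{S\cap U})=\tfrac12\log\det\frac{\Omega_{OO}}{2\pi}-\tfrac12u_O^T\Omega_{OO}^{-1}u_O .$$

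This is at most $C\sum_{v\in O}(1+u_v^2)$ in absolute value. For fixed $(S,x)$, the vector $u$ does not depend on the partition. By (5), the average of this bound over the partition is at most $C\eta\Psi_k(S,x)$.

In case (I) we condition on $(S,\theta)$ and use both estimates. In case (II) we need only (11). With (3), both cases give

$$\mathbb E_k|e_i(S,\theta)|\le C\eta\,\mathbb E_k|S|.\tag{12}$$

*Step 2: A product reference law.* Let $q$ be the Gaussian law under which the clusters are independent with their $\mathsf H_k$ marginals, and the buses $v\notin U$ are independent $\mathcal N(\mu_{k,v},1)$. Then

$$\log\frac{f_k(\theta_S)}{q(\theta_S)}=e_k(S,\theta)+\frac12\sum_{v\in S\setminus U}\big[\log2\pi+(\theta_v-\mu_{k,v})^2\big].$$

The sum is empty in case (II), and it is controlled by (5) and (3) in case (I). Therefore

$$\mathbb E_k\log\frac{f_k(\theta_S)}{q(\theta_S)}\le C\eta\,\mathbb E_k|S|.\tag{13}$$

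*Step 3: Coupling along the order of reading.* Let $\hat\Gamma_S$ be the Cholesky factor of the covariance of $q$ on $S$, in the order of reading. It has no entries between different clusters, its block on cluster $K$ is $\Gamma_{S\cap K}$, and $\|\hat\Gamma_S\|^2\le\kappa$. Hence

$$\tilde\theta_S=\mu_{k,S}+\hat\Gamma_S\tilde Z$$

agrees with the surrogate readings on $S\cap U$ and extends them to $S$.

We also have $\theta_S=\mu_{k,S}+\hat\Gamma_SY$, where $Y_t=(\theta_{v_t}-\hat m_t)/\hat\sigma_t$. Here $\hat m_t$ and $\hat\sigma_t^2$ are the conditional mean and variance under $q$, given the actual earlier readings. Write

$$Y_t=\alpha_t+\lambda_tZ_t,\qquad \alpha_t=(m_t-\hat m_t)/\hat\sigma_t,\qquad \lambda_t=\sigma_t/\hat\sigma_t .$$

Both coefficients are determined by the past. Since $\log\lambda\le\lambda-1$,

$$\mathbb E_k[(Y_t-Z_t)^2\mid\text{past}]=\alpha_t^2+(\lambda_t-1)^2\le\alpha_t^2+\lambda_t^2-1-2\log\lambda_t .$$

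The right side equals $2D_{\rm KL}(\mathcal N(m_t,\sigma_t^2)\|\mathcal N(\hat m_t,\hat\sigma_t^2))$. The event $\{t\le|S|\}$ is also determined by the past. Summing over $t$ and using the chain rule and (13), we get

$$\mathbb E_k\|Y-Z\|^2\le2\,\mathbb E_k\log\frac{f_k(\theta_S)}{q(\theta_S)}\le C\eta\,\mathbb E_k|S| .$$

Wald's identity and (6) give $\mathbb E_k\|Z-\tilde Z\|^2\le\eta\,\mathbb E_k|S|$. Consequently,

$$\mathbb E_k\|\theta_S-\tilde\theta_S\|^2\le\kappa\,\mathbb E_k\|Y-\tilde Z\|^2\le C\eta\,\mathbb E_k|S|.\tag{14}$$

*Step 4: Conclusion.* By the gradient bound in (1) and the convexity of $\Psi_k$ in $x$,

$$\Big|\sum_K\Lambda_{kj}(S\cap K;\theta)-W_j\Big|\le C\|\theta_S-\tilde\theta_S\|\,\big(\Psi_k(S,\theta)+\Psi_k(S,\tilde\theta)\big)^{1/2}.$$

As in (3), $\mathbb E_k\Psi_k(S,\tilde\theta)\le(1+\kappa)\mathbb E_k|S|$. By Cauchy–Schwarz and (14), the right side has expectation at most $C\sqrt\eta\,\mathbb E_k|S|$. Finally,

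$$\Lambda_{kj}(S)-\sum_K\Lambda_{kj}(S\cap K;\theta)=e_k(S,\theta)-e_j(S,\theta),$$

which is controlled by (12). Since $\sqrt\eta=\varepsilon^2$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

Let $P=\mathcal N(\mu,J^{-1})$ and $P'=\mathcal N(\mu',J'^{-1})$ be distinct $\kappa$-regular laws with densities $f,f'$. Put $\Lambda=\log(f/f')$ and

$$Q=\|J-J'\|_F^2+\|J'(\mu-\mu')\|^2,\qquad \phi(t)=\log\mathbb E_Pe^{-t\Lambda}.$$

For $t\in[0,1]$, the tilted density $p_t=fe^{-t\Lambda-\phi(t)}$ is Gaussian. Its precision is $J_t=(1-t)J+tJ'$, and its mean is $\mu+tJ_t^{-1}J'(\mu'-\mu)$. The gradient of $\Lambda$ at that mean is $JJ_t^{-1}J'(\mu-\mu')$, and the Hessian is $J'-J$. Therefore

$$\phi''(t)=\operatorname{Var}_{p_t}\Lambda=\tfrac12\|J_t^{-1/2}(J-J')J_t^{-1/2}\|_F^2+\|J_t^{-1/2}JJ_t^{-1}J'(\mu-\mu')\|^2\in[cQ,CQ].$$

Since $\phi(0)=\phi(1)=0$ and $\phi'(0)=-D$, it follows that

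$$D,\quad \operatorname{Var}_P\Lambda,\quad -\phi(1/2)\quad\text{all lie in }[cQ,CQ].\tag{15}$$

**Part (a).** Write $Q=\sum_vQ_v$, where $Q_v$ is the squared norm of row $v$ of $J-J'$ plus the square of entry $v$ of $J'(\mu-\mu')=\nabla\Lambda(\mu)$. At most $n$ of the $Q_v$ are nonzero. Let $m=\lceil un/(c_1D)\rceil\le n$. Let $F_0$ contain the $m$ buses with the largest nonzero $Q_v$, or all of them if there are fewer. Let $F$ consist of $F_0$ and its neighbors.

The marginal precision matrices on $F$ are Schur complements. Their rows indexed by $F_0$ agree with those of $J$ and $J'$, since these buses have no neighbors outside $F$. So the quantity $Q$ for the two marginals is at least $\sum_{v\in F_0}Q_v\ge mQ/n$.

Apply (15) to the marginals and to the full laws. For a sufficiently small $c_1$,

$$-\log\mathbb E_Pe^{-\Lambda(F)/2}\ge c_1mD/n\ge u .$$

By conditional Jensen's inequality, enlarging $F$ cannot increase this expectation. Markov's inequality completes the proof.

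**Part (b).** We use the tilting argument of [18]. By the bound on $\phi''$, for some $c\le1/2$ and all $t\in[0,1]$,

$$\phi(t)\ge-D(t-ct^2)\ge-(1-c)D.$$

At the minimizer $t$ of $\phi$, the variable $\Lambda$ has mean zero and variance at most $CD$ under $p_t$. Also, $\min(f,f')\ge p_te^{\phi(t)-|\Lambda|}$. Chebyshev's inequality gives

$$\int\min(f,f')\ge\tfrac12\exp\big(-(1-c)D-C\sqrt D\big).$$

Now $\beta\ge\beta_*\ge\min(\pi_k,\pi_j)\int\min(f_k,f_j)$. Hence

$$a\le(1-c)D_{kj}+C\sqrt{D_{kj}}+C.$$

For small $\beta_0$, this forces $D_{kj}$ to be large, and (b) follows. ∎

## Appendix C: Proof of Lemma 3

By Lemma 2(b), $D_{kj}\ge L$, so all the sets requested in Algorithm 2 exist. By (A3), stages 1, 3 and 4 read at most $C\log L$, $Cs$ and $CL$ buses, respectively. For stage 3, note that the conditional log-likelihood ratio depends only on the buses in $A_{kj}\setminus S$. For stage 4, note that $a>c_1D_{ij}$ implies $|A_{ij}|\le a/(c_1\gamma)$.

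For each $k$, consider stages 2 and 3 as defined on the whole probability space, whether or not the pilot selects $k$. Each set $S\cup F_j$ is then the output of a sampling rule. We never condition on the outcome of the pilot.

**Error probability.** By (2), verification accepts $k$ under $\mathsf H_j$, $j\neq k$, with probability at most $e^{-a}$. Errors in stage 3 therefore contribute at most $Me^{-a}=\beta/8$.

Let $F$ be the fixed set of stage 4. If its MAP decision is $j$ when $k$ is true, then $\Lambda_{kj}(F)\le\log(\pi_j/\pi_k)$. There are two cases.

- If $A_{kj}\subseteq F$, then $\Lambda_{kj}(F)=\Lambda_{kj}(\mathcal B)$. Ties have probability zero, so the full-observation MAP decision also errs.
- Otherwise $F$ contains a set of strength $a$, and the event has probability at most $\sqrt{\pi_j/\pi_k}\,e^{-a}$.

Since $\sum_{j\ne k}\sqrt{\pi_j\pi_k}\le M$, stage 4 contributes at most $\beta_*+\beta/8$. In total, $\mathsf P_e\le3\beta/4$.

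**Delay.** Work under $\mathsf H_k$. The pilot errs with probability at most $M/L^2$. A wrong plan runs for at most $L^2/\ell$ steps, so wrong plans add at most $M$ to $\ell\,\mathbb E_k\tau$. The plan for $k$ is truncated with probability at most $\ell\,\mathbb E_k\nu_k/L^2$.

Fix $j\ne k$ and write $D=D_{kj}$. We claim that

$$\mathbb P_k\big(\Lambda_{kj}(S)<a,\ D'_j<c_2D\big)\le C/L.\tag{16}$$

By (15) and Chebyshev's inequality, $\Lambda_{kj}(\mathcal B)\ge(1-c_2)D$ except with probability $C/D$. When this holds and $\Lambda_{kj}(S)<a$, Lemma 2(b) gives

$$\Lambda_{kj}(\mathcal B)-\Lambda_{kj}(S)>2c_2D.$$

Given the plan's readings, this difference has mean $D_j'$ and variance at most $CD_j'$, again by (15). If $D'_j<c_2D$, it exceeds $2c_2D$ with conditional probability at most $C/D$. This proves (16).

If $L-s\le\Lambda_{kj}(S)<a$ and $D'_j\ge c_2D$, then $F_j$ has strength $s$. Verification against $j$ then fails with conditional probability at most

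$$e^{(a-L+s)/2-s}\le C/L.$$

If $\Lambda_{kj}(S)\ge a$, it succeeds. Stage 4 is therefore reached with probability at most

$$p_k+\ell\,\mathbb E_k\nu_k/L^2+C/L.$$

Adding the costs of the four stages, each rounded up to a whole time step, proves the lemma. ∎

## Appendix D: Proof of Theorem 1 and Corollary 1

Condition (9) gives $\ell\le L$ and $\varepsilon L\ge L^{2/3}$. Thus $s=3\varepsilon L$ is admissible when $\varepsilon_0$ is small. By Lemma 3, the error constraint holds for every partition.

**The program is not much larger than the optimum.** Take a strategy with $\mathsf P_e\le\beta$ and $\mathbb E_k\tau\le T_k+1/\ell$, independent of our partition. Its set $S$ satisfies

$$\mathbb E_k|S|\le\ell T_k+1\le C_0L.$$

Let $\Delta_j$ be the conditional expectation of $|\Lambda_{kj}(S)-W_j|$ given the partition. Lemma 1(b), case (I), gives $\mathbb E\Delta_j\le C\varepsilon^2L$. With probability at least $1-C\varepsilon$, therefore, $\Delta_j\le\varepsilon L/2$ for all $j\ne k$.

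For such a partition, Lemma 1(a) and (4) show that the probabilities $w$ of this strategy satisfy (7) and

$$\sum w\,g_{kj}\ge L-C-\varepsilon L/2\ge(1-\varepsilon)L .$$

They are thus feasible for (8), and

$$\mathbb P(V_k\le\ell T_k+1)\ge1-C\varepsilon.\tag{17}$$

**The strategy nearly attains the program.** Fix a partition with $V_k\le C_0L$, and run Algorithm 1 under $\mathsf H_k$. By induction on the length of a history, its probabilities $w(h,v)$ equal the chosen solution of (8). Hence $\mathbb E_k|S_k|=V_k$ and $\mathbb E_kW_j\ge(1-\varepsilon)L$.

Each new pair $(Z_t,\tilde Z_t)$ is independent of the past, whichever cluster receives it. The process therefore has the same law as one in which every cluster owns an independent sequence of such pairs and of random coins. A cluster's history depends only on its own sequence, and the cluster is served until it retires. So the summands of $W_j$ are independent.

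By (1), the summand of a cluster is at most $C(b+\sum_{i\le b}\tilde Z_i^2)$ in absolute value, where the $\tilde Z_i$ come from its own sequence. It vanishes unless the cluster makes a first request. That event is independent of the $\tilde Z_i$, and its probabilities sum over the clusters to at most $V_k$. Thus $\operatorname{Var}_kW_j\le Cb^2V_k$, and by (9),

$$\mathbb P_k\big(W_j<(1-2\varepsilon)L\big)\le\frac{Cb^2}{\varepsilon^2L}\le C\varepsilon .$$

Lemma 1(b), case (II), and Markov's inequality give

$$\mathbb P_k(|\Lambda_{kj}(S_k)-W_j|>\varepsilon L)\le C\varepsilon.$$

Hence $p_k\le C\varepsilon$. By Lemma 3, (10) and (9),

$$\ell T_k\le\ell\,\mathbb E_k[\tau\mid\text{partition}]\le V_k+C\varepsilon L.\tag{18}$$

The first inequality holds because the strategy meets the error constraint for each fixed partition.

Now (17), (18) and a union bound over $k$ prove the statement about $V_k$. For every partition, $\ell\,\mathbb E_k[\tau\mid\text{partition}]\le CL$, by (18) or by Lemma 3 for an empty plan. Averaging and using $\ell T_k\ge cL$ gives

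$$\ell\,\mathbb E_k\tau\le\ell T_k+C\varepsilon L\le(1+C\varepsilon)\,\ell T_k.$$

**Running time.** The $M+1$ linear programs have size polynomial in $N(bR)^b$, where $R=O(\varepsilon^{-8})$. All other operations are partitioning, sorting and Gaussian conditioning.

Polynomial precision suffices. Rounding the $g_{kj}$ upward by at most $1/N$ changes each information constraint by at most one. All matrices that are inverted are well conditioned, so the other quantities can be computed to within $2^{-N}/R$. Such errors multiply the two error bounds of Appendix C by $1+O(2^{-N})$, for which the bound $3\beta/4$ leaves room. Under $\mathsf H_k$, some innovation is assigned to a wrong cell with probability $O(N2^{-N})$. The other comparisons in the delay analysis tolerate constant errors. This proves Theorem 1.

**Corollary 1.** For (a), let $\varepsilon\to0$ slowly enough that (9) holds and $(b/\varepsilon)^b\le L$. The running time is polynomial because $L\le CN$. For (b), we have $b\le\varepsilon^{-C}$ for small $\varepsilon$. Both requirements then hold for $\varepsilon=(\log L)^{-2c}$, with $c$ small and $L$ large. ∎

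## Appendix E: Proof of Theorem 2

Let $\varrho=1/(4\sqrt d)$ and $n=\lceil L^2\rceil$. Under $\mathsf H_0$, the field has $2n$ independent components.

- There are $n$ pairs, each with correlation $2\varrho$.
- There are $n$ stars. Each has a standard normal center $X$ and $d$ leaves $\varrho X+\sqrt{1-\varrho^2}\,X_i$, where the $X_i$ are independent standard normals.

The covariance is within $1/2$ of the identity in norm, so (A2) holds with $\kappa=2$. Both divergences are proportional to $n$, and $\beta_*$ decays exponentially in $n$. So (A3) holds, and $\beta\ge2\beta_*$ for small $\beta$.

**The look-ahead rules.** A pair with correlation $x$ has the divergences

$$\iota_0(x)=-\tfrac12\log(1-x^2),\qquad \iota_1(x)=\tfrac12\log(1-x^2)+\frac{x^2}{1-x^2}$$

under $\mathsf H_0$ and $\mathsf H_1$, respectively. Both equal $x^2/2+O(x^4)$. For large $d$, therefore, $\iota_u(\varrho)<\iota_u(2\varrho)/2$ for $u=0,1$, and $\iota_0(2\varrho)\le3\varrho^2$.

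Suppose the current estimate is $\mathsf H_u$. The rule of [1] scores a bus $i$ of an untouched component by

$$\max_{F\ni i}\ |F|^{-1}\sum_{j\in F\setminus\{i\}}\iota_u(r_{ij}).$$

This is at most $\iota_u(\varrho)$ in a star and equals $\iota_u(2\varrho)/2$ in a pair.

The rule of [2] selects a bus from an unread set that maximizes the conditional divergence per bus. A subset $F$ of an untouched star has divergence at most $|F|\iota_u(\varrho)$, as one sees by adjoining the center. Divergences add over components, so no maximizing set meets an untouched star while an untouched pair remains.

Thus both rules read only pairs during the first $n$ steps. We claim that

$$\mathbb E_0\tau\ge(1-o(1))\,\frac{L}{3\varrho^2}.\tag{19}$$

We may assume $\mathbb E_0\tau\le L/\varrho^2$. The event $\{\tau\le n,\ \delta=0\}$ then has probability $1-o(1)$ under $\mathsf H_0$ and at most $2\beta$ under $\mathsf H_1$. As in (4), the expected log-likelihood ratio at time $\min(\tau,n)$ is at least $(1-o(1))L$.

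Completing the touched pairs cannot lower this expectation. Whether a pair is touched is independent of its own values, so the completed expectation is at most $\iota_0(2\varrho)\,\mathbb E_0\tau$. This proves (19).

**A better plan.** Read the center of a star, and read its leaves only if $|X|\ge\sqrt{\log d}$. For large $d$, this event has probability $p\ge1/d$. Given $X$, each leaf supplies the divergence

$$\iota_0(\varrho)+\varrho^2(X^2-1)/2\ge\varrho^2X^2/2.$$

One star thus costs $1+pd\le2pd$ readings on average, and it yields a mean log-likelihood ratio $m\ge pd\varrho^2(\log d)/2$.

Visit $\lceil L/m\rceil$ stars. Their contributions are independent and identically distributed with finite variance. For $s=L^{2/3}$, Chebyshev's inequality gives $p_0=O(L^{-1/3})$. Lemma 3, with an empty plan for $\mathsf H_1$, gives

$$T_0\le(1+o(1))\frac{4L}{\varrho^2\log d}.$$

Comparison with (19) proves the theorem. ∎

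## Appendix F: Proof of Theorem 3

**The reduction.** We are given a graph $G$ of degree at most three on $n$ vertices, an integer $\alpha\le n$, and $\omega\in(0,1]$. Its independence number is promised to be at least $\alpha$ (a yes-instance) or at most $\alpha-\omega n$ (a no-instance). Every such graph has an independent set of size at least $n/4$, so we may assume $\alpha\ge n/4$. We also assume $n\ge C\omega^{-6}$ for a large absolute constant $C$.

Let $t=\omega/100$, and add $32n$ isolated buses. Both events have precision matrix $J=I-t\mathsf A$, where $\mathsf A$ is the adjacency matrix. The mean is zero under $\mathsf H_0$. Under $\mathsf H_1$ it is the vector $\mu$ that equals $1$ on $G$ and $1/2$ on the added buses. Choose $\beta$ to be a power of two with

$$|L-(1-20t^2)\alpha/2|\le1 .$$

Put $\Sigma=J^{-1}$ and $Q(S)=\mu_S^T(\Sigma_{SS})^{-1}\mu_S$. Then $Q(\mathcal B)\ge8n$. Hence $D_{01}=D_{10}\ge4n\ge N/10$ and $\beta_*\le\frac12e^{-Q(\mathcal B)/8}\le\beta/2$, so the model satisfies all the assumptions.

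The conditional divergence of a new reading is half the resulting increment of $Q$. For every sampling rule, therefore,

$$\mathbb E_0\Lambda_{01}(S)=\tfrac12\mathbb E_0Q(S).\tag{20}$$

Let $S$ be a set of vertices of $G$ that spans $e(S)$ edges. By the Schur complement formula, $(\Sigma_{SS})^{-1}$ equals $J_{SS}$ minus a positive semidefinite matrix of norm at most $9t^2/(1-3t)\le10t^2$. Thus

$$|S|-2t\,e(S)-10t^2|S|\le Q(S)\le|S|-2t\,e(S).\tag{21}$$

Each added bus contributes $1/4$ to $Q$.

*Yes-instances.* Read an independent set $S$ of size $\alpha$, and declare $\mathsf H_0$ if $\Lambda_{01}(S)\ge L$. Otherwise read all buses and use the MAP decision. The error is at most $\beta/2+\beta_*\le\beta$.

Under $\mathsf H_0$, the statistic has mean $Q(S)/2\ge L+4t^2\alpha$ and variance $Q(S)\le\alpha$. Chebyshev's inequality gives

$$T_0\le\alpha+\frac{33n}{16t^4\alpha}\le\alpha+\frac{\omega^2n}{1000}.$$

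*No-instances.* Deleting one endpoint of each edge shows that $e(S)\ge|S|-(\alpha-\omega n)$ for every set $S$ in $G$. By (21), every $S\subseteq\mathcal B$ satisfies

$$Q(S)\le(1-2t)|S|+2t(\alpha-\omega n).$$

By (4) and (20),

$$(1-2t)T_0\ge(1-2t)\alpha+2t\omega n-20t^2\alpha-C,\qquad\text{so}\qquad T_0\ge\alpha+\frac{9\omega^2n}{1000}.$$

Suppose an efficient strategy has ratio at most $1+\omega^2/1000$. Its mean delay under $\mathsf H_0$ is at most $\alpha+3\omega^2n/1000$ on yes-instances and at least $\alpha+9\omega^2n/1000$ on no-instances. Since $\tau\le33n$, polynomially many simulations with Gaussian data of polynomial precision distinguish the two cases with bounded error.

**Part (a).** The promise problem is NP-hard for some absolute constant $\omega>0$ [19]. Take $\varepsilon_1=\omega^2/1000$.

**Part (b).** Independent set is NP-hard on planar graphs of degree at most three [20]. Such a graph has a polynomial-time computable drawing, of polynomial area, in which the edges are internally disjoint paths of the square lattice [21].

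Scale the drawing by four and make every lattice point on a path a vertex. In each path, take the second unit edge of one scaled segment, counted from the left or from below. Replace it by a detour through its lower or left endpoint plus $(1,1)$. The result is a planar geometric graph of degree at most three in which every original edge has become a path of odd length. Subdividing an edge twice raises the independence number by exactly one, so the problem remains NP-hard on these graphs.

A 3-SAT formula on $m$ variables therefore reduces to such a graph, with $n_0\le m^{c_0}$ vertices and a threshold $\alpha_0$, where $c_0$ is an absolute constant. Let $G$ consist of $2^{\lceil\sqrt m\rceil}$ disjoint translates of this graph, and set

$$\alpha=2^{\lceil\sqrt m\rceil}\alpha_0,\qquad \omega=1/n_0.$$

The promise holds. For large $m$, we have $n\ge C\omega^{-6}$ and $\log L\ge c\sqrt m$. With $C_1=4c_0+1$, it follows that $(\log L)^{-C_1}\le\omega^2/1000$. A strategy as in (b) would thus decide 3-SAT with bounded error in time $2^{O(\sqrt m)}$, contrary to the randomized ETH. ∎
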